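# A Short Proof of the Dimension Formula for the Symmetric Quadratic Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric quadratic traveling salesman problem charges a tour for each triple of consecutive nodes, regardless of orientation. Fischer and Helmberg proved that the polytope of its linearized formulation has dimension $3\binom n3+\binom n2-n^2$ for $n\ge 7$ nodes. Their proof combines a rank computation by computer with a long construction of affinely independent tours. We give a short, self-contained proof for all $n\ge7$ that needs no computer, no induction and no case distinction. Comparing four tours determines the form of the quadratic coefficients of any valid equation, and comparing two tours settles the linear ones.

**Keywords:** quadratic traveling salesman problem, polyhedral combinatorics, affine hull, sum matrix

**MSC 2020:** 90C57, 90C27

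## 1 Introduction

In the Traveling Salesman Problem (TSP) the cost of a tour is a sum over its edges. In the *Quadratic Traveling Salesman Problem* (QTSP) it is a sum over its pairs of consecutive edges. Jäger and Molitor [10] were led to this problem by a question in bioinformatics. It also contains the angular-metric TSP [1] and the TSP with reload costs [2].

Fischer and Helmberg [6] studied the polytope $P_{\mathbf{SQTSP}_n}$ of the symmetric QTSP. Their work rests on the determination of its dimension for $n\ge7$ [6, Theorem 2.3]. The upper bound comes from the rank of the equality constraints. For the lower bound they take 54 independent tours found by computer algebra, extend them by five iteratively defined and eight concluding families of tours, and verify that the added incidence vectors form a triangular pattern. Fischer [5] treats the asymmetric polytope constructively as well. We are not aware of a shorter earlier proof in the symmetric case.

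This note proves the same theorem by determining all equations that hold on the polytope. The key is to place a pair of nodes on each side of a node $v$ and to swap the nodes within each pair independently. For $n\ge7$ the triple centered at $v$ is the only part of the tour affected by both swaps. This yields a four-term identity for the coefficients of the triples centered at $v$, and one elementary lemma, applied twice, does the rest. The linear independence of the equality constraints follows from the same argument. We do not produce an explicit affinely independent set of tours, and we do not reprove the facet theorems that are derived from such a set in [6].

Several ingredients have well known precedents. Comparing nearly equal tours in order to identify a valid equation is the standard indirect method of polyhedral combinatorics. For the TSP polytope see Maurras [11] and Grötschel and Padberg [9], and see [8] for a direct proof of its dimension. Lemma 2.1 and step 2 below amount to the symmetric case of the classical result of Gabovich [7] and Berenguer [3] that only sum matrices give all tours the same length. Step 1 is close in spirit to the two-path systems of Çela, Klinz, Lendl, Woeginger and Wulf [4, Proposition 1], who combine two paths into a node with two paths out of it to test whether path costs in an acyclic digraph are linearizable. Linearizable QTSP costs on arbitrary pairs of edges are characterized recursively by Punnen, Walter and Woods [12]. Our contribution is the choice of the four tours in step 1, which reduces the quadratic case to the linear one. None of the cited results is assumed.

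Section 2 fixes the notation, gives the proof and explains why the formula fails for $n=6$.

## 2 The Model and the Dimension of its Polytope

We follow the notation of [6]. Let $V=\{1,\dots,n\}$. For $U\subseteq V$ let $U^{\{2\}}$ be the set of *edges* $ij=ji$ formed by two distinct nodes of $U$. Let $V^{\langle3\rangle}$ be the set of *2-edges* $ijk=kji$ formed by three distinct nodes of $V$. We call $j$ the *center* of $ijk$. Altogether there are $N:=3\binom n3+\binom n2$ edges and 2-edges.

A *tour* $C$ is an undirected Hamiltonian cycle on $V$, written as a cyclic sequence of nodes. Its incidence vector $(x^C,y^C)\in\{0,1\}^{V^{\{2\}}\cup V^{\langle3\rangle}}$ has $x^C_{ij}=1$ exactly if $i$ and $j$ are neighbors in $C$, and $y^C_{ijk}=1$ exactly if $i$ and $k$ are the two neighbors of $j$. The *Symmetric Quadratic Traveling Salesman Polytope* is

$$P_{\mathbf{SQTSP}_n}:=\operatorname{conv}\{(x^C,y^C): C\text{ a tour}\}\subset\mathbb R^N .$$

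A linear equation is *valid* if all incidence vectors of tours satisfy it. Every node has exactly two neighbors in a tour, so the following $n+n(n-1)=n^2$ equations are valid:

$$\sum_{j\in V\setminus\{i\}}x_{ij}=2,\qquad i\in V, \tag{1}$$

$$\sum_{k\in V\setminus\{v,i\}}y_{ivk}-x_{vi}=0,\qquad (v,i)\in V\times V,\ v\ne i. \tag{2}$$

These are the equality constraints of the model in [6]. The next lemma supplies the multipliers that express any other valid equation in terms of them.

**Lemma 2.1** *Let $U\subseteq V$ with $|U|\ge3$, and let $g\in\mathbb R^{U^{\{2\}}}$ satisfy*

$$g_{pr}+g_{qs}=g_{ps}+g_{qr}\qquad\text{for all distinct }p,q,r,s\in U. \tag{3}$$

*Then there is exactly one $h\in\mathbb R^U$ with $g_{ij}=h_i+h_j$ for all $ij\in U^{\{2\}}$.*

**Proof.** Any such $h$ satisfies

$$h_i=\tfrac12\,(g_{ij}+g_{ik}-g_{jk})\qquad\text{for all distinct }i,j,k\in U, \tag{4}$$

which proves uniqueness. For existence we use (4) as a definition. By (3), $g_{ik}-g_{jk}=g_{il}-g_{jl}$ for any fourth node $l\in U$, so replacing $k$ by $l$ does not change the right-hand side of (4). By symmetry, neither does replacing $j$. Hence $h_i$ does not depend on the choice of $\{j,k\}$. Adding (4) to the same formula with $i$ and $j$ exchanged gives $h_i+h_j=g_{ij}$. □

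**Theorem 2.2** (Fischer and Helmberg [6]) *For all $n\ge7$, every valid equation is a unique linear combination of (1) and (2), and*

$$\dim P_{\mathbf{SQTSP}_n}=3\binom n3+\binom n2-n^2 .$$

**Proof.** Consider a valid equation

$$\sum_{ij\in V^{\{2\}}}a_{ij}x_{ij}+\sum_{ijk\in V^{\langle3\rangle}}c_{ijk}y_{ijk}=\gamma . \tag{5}$$

We regard $a$ and $c$ as costs of edges and 2-edges, so that every tour costs $\gamma$. We eliminate the $y$-variables by (2), then eliminate the $x$-variables by (1), and finally count.

**1. The $y$-variables.**

**Claim.** For all distinct $v,p,q,r,s\in V$,

$$c_{pvr}+c_{qvs}=c_{pvs}+c_{qvr}. \tag{6}$$

*Proof of the Claim.* Arrange the other $n-5$ nodes in a fixed sequence $\omega$ with first node $t$ and last node $u$. Since $n\ge7$, we have $t\ne u$. Consider the four tours

$$i'\ \ i\ \ v\ \ k\ \ k'\ \ \omega\qquad\text{with }\{i,i'\}=\{p,q\},\ \{k,k'\}=\{r,s\}.$$

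In each of them the pairs $\{p,q\}$ and $\{r,s\}$ are separated by $v$ on one side and by at least two nodes on the other. Therefore $ivk$ is the only edge or 2-edge of the tour that depends on both choices $i$ and $k$. Explicitly:

- the edges $ui',\,i'i,\,iv$ and the 2-edges centered at $u,i',i$ depend only on $i$;
- the edges $vk,\,kk',\,k't$ and the 2-edges centered at $k,k',t$ depend only on $k$;
- all others, except $ivk$, lie within $\omega$ and are fixed.

Denote the total costs of these three groups by $\alpha_i$, $\beta_k$ and $\delta$. Then

$$c_{ivk}=\gamma-\delta-\alpha_i-\beta_k\qquad\text{for } i\in\{p,q\},\ k\in\{r,s\}.$$

Both sides of (6) thus equal $2(\gamma-\delta)-\alpha_p-\alpha_q-\beta_r-\beta_s$, and the Claim follows.

For each $v\in V$, the Claim lets us apply Lemma 2.1 to $U=V\setminus\{v\}$ and $g_{ik}=c_{ivk}$. We obtain unique numbers $\lambda_{(v,i)}$ with

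$$c_{ivk}=\lambda_{(v,i)}+\lambda_{(v,k)}\qquad\text{for all }ivk\in V^{\langle3\rangle}.$$

Among (1) and (2), the variable $y_{ivk}$ occurs only in the equations (2) indexed by $(v,i)$ and $(v,k)$, with coefficient one. So the $\lambda_{(v,i)}$ are the only multipliers for (2) that reproduce the $y$-coefficients of (5). Subtracting this combination from (5) leaves a valid equation

$$\sum_{ij\in V^{\{2\}}}b_{ij}x_{ij}=\gamma . \tag{7}$$

**2. The $x$-variables.** Let $p,q,r,s\in V$ be distinct, and let $\omega'$ be a fixed sequence of the other nodes. Evaluating (7) on the two tours

$$p\ \ r\ \ s\ \ q\ \ \omega'\qquad\text{and}\qquad p\ \ s\ \ r\ \ q\ \ \omega'$$

and canceling their common edges gives $b_{pr}+b_{qs}=b_{ps}+b_{qr}$. By Lemma 2.1 with $U=V$, there are unique numbers $\mu_i$ with $b_{ij}=\mu_i+\mu_j$ for all edges $ij$. Among the equations (1), the variable $x_{ij}$ occurs only in those for $i$ and $j$, with coefficient one. So the $\mu_i$ are the only multipliers for (1) that reproduce the left-hand side of (7). Evaluating at any tour shows that the right-hand sides agree as well. Hence (5) is a unique linear combination of (1) and (2).

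**3. The dimension.** The valid equations, viewed as vectors $(a,c,\gamma)$, form the kernel of the matrix that has a row $(x^C,y^C,-1)$ for each tour $C$. This matrix has $N+1$ columns and rank $\dim P_{\mathbf{SQTSP}_n}+1$. By steps 1 and 2, the $n^2$ equations (1) and (2) are a basis of its kernel. Thus $\dim P_{\mathbf{SQTSP}_n}=N-n^2$. □

**Remark 2.3** The bound $n\ge7$ cannot be lowered. For $n=6$ the nodes $1,2,3$ are consecutive in a tour, in some order, if and only if $4,5,6$ are. Therefore

$$y_{123}+y_{231}+y_{312}-y_{456}-y_{564}-y_{645}=0$$

is valid. Its coefficients give $c_{123}+c_{425}=1$ and $c_{125}+c_{423}=0$, whereas every linear combination of (1) and (2) satisfies (6). The equations (1) and (2) remain linearly independent by the uniqueness part of Lemma 2.1, so the dimension is less than $N-n^2=39$. The exact value, obtained by computer in [6], is 34.

## References

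[1] A. Aggarwal, D. Coppersmith, S. Khanna, R. Motwani, and B. Schieber. The angular-metric traveling salesman problem. *SIAM Journal on Computing*, 29:697–711, 1999.

[2] E. Amaldi, G. Galbiati, and F. Maffioli. On minimum reload cost paths, tours, and flows. *Networks*, 57:254–260, 2011.

[3] X. Berenguer. A characterization of linear admissible transformations for the m-travelling salesmen problem. *European Journal of Operational Research*, 3(3):232–238, 1979.

[4] E. Çela, B. Klinz, S. Lendl, G. J. Woeginger, and L. Wulf. A linear time algorithm for linearizing quadratic and higher-order shortest path problems. arXiv:2303.00569, 2023.

[5] A. Fischer. An analysis of the asymmetric quadratic traveling salesman polytope. *SIAM Journal on Discrete Mathematics*, 28(1):240–276, 2014.

[6] A. Fischer and C. Helmberg. The symmetric quadratic traveling salesman problem. *Mathematical Programming*, 142:205–254, 2013. Cited here in the version of Preprint 2011-8, Fakultät für Mathematik, Technische Universität Chemnitz.

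[7] E. Ya. Gabovich. Constant discrete programming problems on substitution sets. *Cybernetics*, 12(5):786–793, 1976.

[8] M. Grötschel and M. W. Padberg. On the symmetric travelling salesman problem I: inequalities. *Mathematical Programming*, 16:265–280, 1979.

[9] M. Grötschel and M. W. Padberg. Polyhedral theory. In E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan, and D. B. Shmoys, editors, *The Traveling Salesman Problem*, chapter 8. Wiley, Chichester, 1985.

[10] G. Jäger and P. Molitor. Algorithms and experimental study for the traveling salesman problem of second order. *Lecture Notes in Computer Science*, 5165:211–224, 2008.

[11] J. F. Maurras. Some results on the convex hull of the Hamiltonian cycles of symmetric complete graphs. In B. Roy, editor, *Combinatorial Programming: Methods and Applications*, pages 179–190. Reidel, Dordrecht, 1975.

[12] A. P. Punnen, M. Walter, and B. D. Woods. A characterization of linearizable instances of the quadratic traveling salesman problem. arXiv:1708.07217, 2017.
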